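# Doubly Exponential Lower Bounds for Robust Policy Optimization under Non-Stationary, Coupled Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust policies for an MDP with uncertain transitions can be found in time exponential in the horizon. This cost is usually attributed to learning, since the history carries information about later transitions. We show that risk-aversion alone can cause it. We study non-stationary uncertainty, where the transition kernel is redrawn independently at each step but may be coupled across states. Fix $\delta>0$ and any percentile measure with a bounded, non-increasing, non-uniform density, such as CVaR or $k$-of-$N$ with $k<N$. Let returns lie in $[0,1]$, let the horizon be $H$, and let the accuracy be $\epsilon=(\log H)^{-1-\delta}$. We prove that $\epsilon$-optimal policies may need $2^{\Omega(H/\log\log H)}$ memory states, and that approximating the optimal value is PSPACE-hard. Under the Exponential Time Hypothesis (ETH), time $2^{H^a}$ does not suffice for any $a<1$. Thus memory, and under ETH time, must be doubly exponential in nearly $1/\epsilon$. For MDPs with a single binary decision at the last step we prove a matching bound on memory, which places a sharp threshold at accuracy $(\log H)^{-1\pm o(1)}$.

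## 1 Introduction

A policy that does well on average over plausible models of a system may do badly in many of them. Chen and Bowling [3] address this with percentile measures, which weight the quantiles of a policy's value over a prior on MDPs. They show that non-increasing weights can be optimized to accuracy $\epsilon$ in time polynomial in $1/\epsilon$, however the uncertain parameters are coupled. When transitions are uncertain, their running time and the size of their policy are exponential in the horizon.

There are two possible sources for this cost. The first is learning: past transitions reveal parameters that will govern future ones. The second is the objective itself. Chen and Bowling point to the first, and remark in a footnote that Markov policies suffice if the parameters are resampled independently over time. This non-stationary model separates the two explanations, because it leaves nothing to learn. Benyamine et al. [2] recently showed that Bellman equations fail in it for most risk measures. They record the tractability of CVaR as unknown, and suggest state augmentation as one way forward.

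In this paper we show that the objective alone accounts for essentially the whole exponential cost, even at very coarse accuracy. The results hold for every bounded, non-increasing, non-uniform density, with kernels that are independent across steps and coupled across states. At accuracy $(\log H)^{-1-\delta}$:

- A policy may have to store $\Omega(H/\log\log H)$ bits, so no state augmentation of polynomial size works (Theorem 1).
- The optimal value is PSPACE-hard to approximate. Under ETH, the exponent in the running time of [3] is optimal up to a factor $H^{o(1)}$ (Theorem 3).

The instances have two actions, known rewards, and kernels within an arbitrarily small constant distance of a known kernel. The memory bound already holds with one binary decision at the last step. For such problems, with polynomially many states, we show that $H^{o(1)}$ bits suffice at accuracy $(\log H)^{-1+\delta}$ (Theorem 2).

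The lower bounds come from one construction. A risk-averse policy uses its behavior on some trajectories to offset the risk it carries on others. We arrange $O(\log H)$ such hedges in a chain, so that together they must compute a Fourier transform on $\Theta(H)$ coordinates. At one end of the chain the MDP tracks a single constraint of a formula. At the other end the policy must attend to all constraints at once.

## 2 Background

We first define the model and the objectives, and then review related results.

### 2.1 MDPs with Non-Stationary Uncertainty

An MDP has finite state and action sets $S$ and $A$, an initial state $s_0$, and a horizon of $H$ transitions. Transition $t$ follows a kernel $P_t(s'|s,a)$. Rewards are known, and the total reward lies in $[0,1]$.

Under **non-stationary uncertainty**, the components of $\mathcal M=(P_1,\dots,P_H)$ are independent, with known distributions. The rows of a single $P_t$ may be dependent. We say that the uncertainty has **size** $\lambda$ if every $P_t$ is a mixture of a known kernel, with weight $1-\lambda$, and a random one. In computational statements, each distribution is given as an explicit list of kernels and probabilities.

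A policy $\pi$ sees the states and its own actions, and may use private randomness. It does not see $\mathcal M$. Its expected total reward given $\mathcal M$ is $V^\pi_{\mathcal M}$, and we write $V^\pi$ for this random variable.

A **controller** with $M$ memory states is a policy whose actions and memory updates depend on the past only through the current state and memory. Both may be randomized and may depend on $t$. A Markov policy on a state space augmented by an $M$-valued statistic is such a controller.

### 2.2 Percentile Measures

Let $q_V(\eta)=\inf\{x:\mathbb P(V\le x)\ge\eta\}$, so that small $\eta$ corresponds to unfavorable models. A **percentile measure** $\mu$ with probability density $g$ on $[0,1]$ defines the objective
$$\rho(V)=\int_0^1 q_V(\eta)\,g(\eta)\,d\eta .$$
A policy is **$\epsilon$-optimal** if $\rho(V^\pi)$ is within $\epsilon$ of the supremum over all policies.

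We call $\mu$ **risk-averse** if $g$ is non-increasing, bounded by some $L$, and not almost everywhere constant. Examples are CVaR at level $\alpha\in(0,1)$, with $L=1/\alpha$, and the $k$-of-$N$ measures of [3] for $k<N$, with $L=N/k$. The excluded uniform density gives the expectation. By independence, that objective is optimized by backward induction on the mean kernels.

### 2.3 Related Work

**Stationary Uncertainty.** When one model is drawn and then kept, optimization is hard even for the expectation [14], and almost-sure reachability can require exponential memory [15]. These results use parameters that persist over time.

**Other Objectives.** The worst case is tractable for uncoupled uncertainty sets [12] and NP-hard for coupled ones [16]. Optimizing a single percentile is NP-hard [5]. Neither objective has a bounded density. For CVaR of the realized return in a known MDP, one additional scalar state variable suffices [1].

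**Non-Stationary Uncertainty.** The closest work is [2]. Among non-constant, monotone, law-invariant objectives, it shows that only the worst case, the best case and the expectation satisfy Bellman equations for resampled kernels. This does not exclude other algorithms or a small amount of memory.

We take percentiles over the realized sequence of kernels, as [2] does. If the resampling were instead averaged inside $V^\pi_{\mathcal M}$, no transition risk would remain, and the footnote in [3] would hold trivially.

## 3 Hedging

A small example shows why history matters when it predicts nothing. Two coins independently have probability $1/4$ or $3/4$ of heads, each case being equally likely. The first is tossed and pays $2$ on heads, after which both outcomes lead to the same state. The agent then takes a sure $7/16$, or tosses the second coin, which pays $1$ on heads. (Rewards can be rescaled to total at most $1$.)

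Suppose the agent gambles with probability $u$ when the first coin is bad, and $v$ when it is good. The 1-of-2 measure gives the four models weights $7/16,5/16,3/16,1/16$. The gain over never gambling is therefore
$$\frac{u(-21+25)+v(-9+5)}{256}=\frac{u-v}{64}.$$
Every Markov policy has $u=v$. Gambling exactly after tails gives $u-v=1/2$. So Markov policies are suboptimal even without coupling.

Our main construction ends with a bet on a fair hidden sign. The bet cannot change the mean value, so the only goal is to reduce risk. Fix a risk-averse $\mu$ and a rational $\kappa$ with $0<\kappa\le 2\mu([0,1/2])-1$. Such a $\kappa$ exists because $g$ is non-increasing and non-constant.

**Lemma 1.** *Let $V=(1+\lambda\sigma X)/2$, where $\lambda>0$ and $\sigma$ is a fair sign independent of the bounded variable $X$. Then*
$$\frac{\kappa\lambda}{2}\,\mathbb E|X|\;\le\;\frac12-\rho(V)\;\le\;\frac{L\lambda}{4}\,\mathbb E|X|.$$

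*Proof.* Let $q$ be the quantile function of the symmetric variable $V-1/2$. Then
$$\frac12-\rho(V)=\int_0^{1/2}\big(g(\eta)-g(1-\eta)\big)\,|q(\eta)|\,d\eta,\qquad \int_0^{1/2}|q(\eta)|\,d\eta=\frac\lambda4\,\mathbb E|X|.$$
The first factor is at most $L$, which gives the upper bound. Both factors are non-increasing on $(0,1/2)$, and the first integrates to at least $\kappa$. Chebyshev's integral inequality gives the lower bound. $\square$

## 4 Hedging Chains

We now turn a constraint system into an uncertain MDP. The agent is assigned a role in a chain. Each model gives positive probability to just two adjacent roles, and an agent in an interior role cannot tell which neighbor it is paired with.

This information structure resembles Rubinstein's electronic mail game [13]. The idea of checking one random step of a sequence of orthogonal maps comes from Kitaev's clock construction [10].

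### 4.1 Constraint Systems

A **constraint system** has binary variables $\alpha_1,\dots,\alpha_n$, which are set in order. Each variable is *free* (chosen by a player who sees the earlier values), *random* (a fair coin), or *fixed* (equal to $0$).

There are $m=4^\ell$ constraints, with $\ell\ge2$. Constraint $c$ has a scope $D_c$ of $r\ge1$ variables and a nonempty set $\mathrm{Sat}_c\subseteq\{0,1\}^{D_c}$ of satisfying assignments. The **value** of the system is the largest expected fraction of constraints that the player can satisfy.

We identify each constraint with an **address** of $\ell$ digits, each in $\mathbb F_2^2$. For a function $f$ on addresses, let
$$(G_jf)(z)=\frac12\sum_{z'}(-1)^{\langle z_j,z'_j\rangle}f(z'),$$
where $z'$ ranges over the four addresses that agree with $z$ outside digit $j$. Each $G_j$ is symmetric and orthogonal, so $G_j^2$ is the identity. Their product is the Fourier transform:
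$$(G_\ell\cdots G_1f)(z)=m^{-1/2}\sum_c(-1)^{\langle z,c\rangle}f(c).$$

Fix a rational $\lambda\in(0,1)$ and set
$$\Lambda=\big\lceil C\sqrt{r+\log\ell}\,\big\rceil,\qquad \zeta=2e^{-\Lambda^2/2},\qquad \Delta=\frac{\lambda^{r+2}}{2^{r+3}\,\ell\,\Lambda^2},\qquad \epsilon_0=\frac{\kappa\lambda\Delta}{16}.$$
The constant $C$ depends only on $\mu$ and $\lambda$. We take it large enough that $\zeta\le\kappa\Delta/(4L)$ for all $r$ and $\ell$. In particular $\zeta\le\Delta/2$, and
$$\epsilon_0\ge\frac{2^{-O(r)}}{\ell\log\ell}.\tag{1}$$

We need one tail bound. Let $Q$ be a linear combination of independent fair signs whose squared coefficients sum to at most $1$. Hoeffding's inequality gives
$$\mathbb E\big(|Q|/\Lambda-1\big)_+\le\frac1\Lambda\int_\Lambda^\infty2e^{-x^2/2}\,dx\le\zeta.\tag{2}$$

### 4.2 The Uncertain MDP

The MDP has two actions and horizon $H=n+m+2$. Each transition has its own hidden parameter, and these parameters are independent and uniformly distributed. All tosses described below use fresh randomness given the parameter.

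**Assigning a Role.** The first parameter is a triple $(J,z,h)$: a link $J\in\{1,\dots,\ell\}$, an address $z$, and a sign $h$. With probability $1-\lambda$ the agent becomes idle. Otherwise it is shown a role in $\{0,\dots,\ell\}$, an address, and a sign $\tau$, in one of two equally likely ways:

- It receives role $J-1$, address $z$, and a random sign $\tau$ with mean $h/2$.
- It receives role $J$, an address $z'$ obtained from $z$ by redrawing digit $J$ uniformly, and the sign $\tau=-h(-1)^{\langle z_J,z'_J\rangle}$.

**Setting the Variables.** Next comes one transition for each variable $i$, whose parameter is a pair of signs $(\theta_{i,0},\theta_{i,1})$.

In roles $1,\dots,\ell$, the value $\alpha_i$ is the agent's action, a fair coin, or $0$, according to the kind of variable. In role $0$ with address $c$, we set $\alpha_i=0$ for $i\notin D_c$. For $i\in D_c$ the value is the agent's action, flipped if necessary so that the values chosen on $D_c$ still extend to a member of $\mathrm{Sat}_c$. Thus role $0$ always satisfies its own constraint.

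In every role, the agent is then shown $\alpha_i$ and a sign $y_i$ with mean $\lambda\theta_{i,\alpha_i}$.

**Marking the Constraints.** Next comes one transition for each constraint $c$, whose parameter is a sign $\xi_c$. The agent is shown a sign $x_c$ with mean $\lambda\xi_c$. Define
$$Y(c)=x_c\prod_{i\in D_c}y_i.$$

**Betting.** The last parameter is a sign $\sigma$. In roles $1,\dots,\ell$, the agent's action selects a bet $B\in\{-1,1\}$. In role $0$ with address $c$, the bet is forced to be $B=\tau Y(c)/\Lambda$. An idle agent has $B=0$. The agent reaches a state with reward $1$ with probability $(1+\lambda\sigma B)/2$. There are no other rewards.

The state holds the role, the address, $\tau$, and the latest observations. In role $0$ it also holds the values chosen on $D_c$ and the running product for $Y(c)$. Hence $|S|=O((\ell+2^r)m)$. The uncertainty is non-stationary and has size $\lambda$, and no step has more than $2\ell m$ possible kernels.

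### 4.3 Analysis

Let $X=\mathbb E[B\mid\mathcal M]$. It does not depend on $\sigma$, and $V^\pi=(1+\lambda\sigma X)/2$. By Lemma 1 it is enough to study $\mathbb E|X|$.

Let $\omega$ collect all the signs $\theta_{i,b}$ and $\xi_c$. Given role $j$, address $z$, sign $\tau$ and parameters $\omega$, write the mean bet as
$$e_j(z,\omega)+\tau\,u_j(z,\omega).$$
Averaging over the first transition gives
$$X=\frac\lambda2\big(e_{J-1}+\bar e_J\big)(z,\omega)+\frac{\lambda h}{4}\big(u_{J-1}-G_Ju_J\big)(z,\omega),\tag{3}$$
where $\bar e_J$ is the average of $e_J$ over digit $J$. To cancel the risk, each role must therefore apply one more factor of the Fourier transform to the bets of its predecessor.

**Lemma 2.** *If the constraint system has value $1$, some policy has $\rho(V^\pi)\ge1/2-\epsilon_0$.*

*Proof.* Fix a strategy that always satisfies every constraint. Roles $1,\dots,\ell$ follow it, ignoring their addresses and all signs. Role $0$ privately simulates a complete play of this strategy, and then chooses the resulting values on its scope. The function
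$$f(c,\omega)=\lambda^{r+1}\xi_c\;\mathbb E_\alpha\prod_{i\in D_c}\theta_{i,\alpha_i}$$
is the mean of $Y(c)$ given $\omega$ in every role $j\ge1$, and also in role $0$ at address $c$. In particular $e_0=0$ and $u_0=f/\Lambda$.

Suppose for a moment that role $j$ at address $z$ could bet the real number $\tau Q_j/\Lambda$, where $Q_j=(G_j\cdots G_1Y)(z)$. Then $e_j=0$ and $u_j=G_j\cdots G_1f/\Lambda$. Hence $G_ju_j=u_{j-1}$, and $X=0$ by (3).

The actual policy clips this number to $[-1,1]$ and bets a random sign with that mean. Averaged over $\mathcal M$, the $x_c$ are independent fair signs, independent of everything before them. Since $G_j\cdots G_1$ is orthogonal, (2) applies to $Q_j$ conditionally on that earlier history. Clipping therefore gives $\mathbb E|X|\le\zeta$. By Lemma 1 the loss is at most $L\lambda\zeta/4\le\epsilon_0$. $\square$

For the converse, let $\mathbb E_j$ denote expectation over both $\mathcal M$ and the trajectory, conditioned on role $j$. Under $\mathbb E_j$ we write $z$ for the address shown to the agent. Both $z$ and $\tau$ are uniform, and they are independent of each other and of $\omega$. Each $y_i$ and $x_c$ is a fair sign independent of the trajectory before it.

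Let $I_c$ indicate that the agent's assignment satisfies $c$. Define
$$Z=m^{-1/2}\sum_c(-1)^{\langle z,c\rangle}I_c\,Y(c),\qquad \mathrm{Corr}(\pi)=\mathbb E_\ell[\tau BZ].$$

**Lemma 3.** *For every policy $\pi$:*

*(i) $\mathrm{Corr}(\pi)^2\le\mathbb E_\ell\big[\frac1m\sum_cI_c\big]$, which is at most the value of the constraint system.*

*(ii) If $\mathrm{Corr}(\pi)\le1/(2\Lambda)$, then $\rho(V^\pi)\le1/2-4\epsilon_0$.*

*Proof.* The assignment is complete before any $x_c$ is drawn, so $\mathbb E_\ell Z^2=\mathbb E_\ell[\frac1m\sum_cI_c]$. The inequality in (i) follows from Cauchy–Schwarz. In role $\ell$, the address and the signs act as private coins that say nothing about later random variables. The agent's play is thus a randomized strategy for the constraint system, which completes (i).

For (ii), define
$$\Phi_0(c,\omega)=\xi_c\sum_{\beta\in\mathrm{Sat}_c}\ \prod_{i\in D_c}\theta_{i,\beta_i},\qquad \Phi_j=G_j\Phi_{j-1}.$$
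We test $X$ against the function $\Phi=h\,\Phi_{J-1}(z,\omega)$ of the hidden parameters. Let $\langle\cdot,\cdot\rangle$ denote the average of a product over a uniform address and $\omega$. The first term of (3) does not involve $h$, so it is orthogonal to $\Phi$. Since $G_j$ is symmetric, the second term telescopes:
$$\mathbb E[X\Phi]=\frac{\lambda}{4\ell}\sum_{j=1}^\ell\langle u_{j-1}-G_ju_j,\Phi_{j-1}\rangle=\frac{\lambda}{4\ell}\Big(\langle u_0,\Phi_0\rangle-\langle u_\ell,\Phi_\ell\rangle\Big).\tag{4}$$

By the definition of $u_j$, we have $\langle u_j,\Phi_j\rangle=\mathbb E_j[\tau B\,\Phi_j(z,\omega)]$. Condition on the trajectory up to and including the bet. Whatever the policy, the likelihood of $\omega$ is proportional to
$$\prod_i(1+\lambda y_i\theta_{i,\alpha_i})\prod_c(1+\lambda x_c\xi_c).$$
So the hidden signs are conditionally independent. The mean of $\theta_{i,\alpha_i}$ is $\lambda y_i$, that of $\theta_{i,1-\alpha_i}$ is $0$, and that of $\xi_c$ is $\lambda x_c$. Consequently $\Phi_0(c,\omega)$ has conditional mean $\lambda^{r+1}I_cY(c)$.

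Role $0$ satisfies its constraint and bets $\tau Y(c)/\Lambda$. In role $\ell$, the conditional mean of $\Phi_\ell(z,\omega)$ is $\lambda^{r+1}Z$. Therefore
$$\langle u_0,\Phi_0\rangle=\lambda^{r+1}/\Lambda,\qquad \langle u_\ell,\Phi_\ell\rangle=\lambda^{r+1}\,\mathrm{Corr}(\pi).$$
Under the hypothesis of (ii), equation (4) now gives $\mathbb E[X\Phi]\ge\lambda^{r+2}/(8\ell\Lambda)=2^r\Lambda\Delta$.

Given all parameters except the $\xi_c$, the variable $Q=2^{-r}\Phi$ meets the conditions of (2). Since $|X|\le1$,
$$\Delta\le\mathbb E[XQ/\Lambda]\le\mathbb E|X|+\mathbb E\big(|Q|/\Lambda-1\big)_+\le\mathbb E|X|+\zeta.$$
Hence $\mathbb E|X|\ge\Delta/2$. By Lemma 1 the loss is at least $\kappa\lambda\Delta/4=4\epsilon_0$. $\square$

The gap $\epsilon_0$ is governed by the length $\ell$ of the chain, while the last role faces $4^\ell$ constraints. This is the source of the second exponential in our bounds.

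## 5 Memory

Call an MDP **single-decision** if it has two actions, only its last transition depends on the action, and only its final state is rewarded. Such a problem describes a long period of monitoring followed by one choice of treatment.

**Theorem 1.** *Fix a risk-averse $\mu$, a rational $\lambda\in(0,1)$, and $\delta>0$. For infinitely many $H$ there is a single-decision MDP with $O(H\log H)$ states and non-stationary uncertainty of size $\lambda$, in which every $(\log H)^{-1-\delta}$-optimal controller has $2^{\Omega(H/\log\log H)}$ memory states.*

*Proof.* Take $n=m$ fixed variables, and let constraint $c$ require $\alpha_c=0$. The system has $r=1$ and value $1$. The MDP of Section 4.2 is single-decision, with $H=2m+2$.

By (1), the stated accuracy is at most $\epsilon_0$ for large $\ell$. By Lemma 2, a controller of that accuracy has objective value at least $1/2-2\epsilon_0$. Lemma 3 then gives $\mathrm{Corr}(\pi)>1/(2\Lambda)$.

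What remains is a one-way communication bound of the kind known for Hamming distance [9]. Work under $\mathbb E_\ell$, and put $b_c=\tau(-1)^{\langle z,c\rangle}y_c$. These are independent fair signs, and $\tau Z=m^{-1/2}\sum_cb_cx_c$.

Let $W$ be the state and memory just before the first $x_c$ is drawn, and let $\bar b_c=\mathbb E_\ell[b_c\mid W]$. The vector $x$ is independent of $(b,W)$, and given $W$ the pair $(x,B)$ is independent of $b$. Thus
$$\mathrm{Corr}(\pi)^2=\Big(\mathbb E_\ell\Big[B\,m^{-1/2}\sum_c\bar b_cx_c\Big]\Big)^2\le\frac1m\sum_c\mathbb E_\ell\,\bar b_c^{\,2}.$$
Let $I(\cdot\,;\cdot)$ denote mutual information in nats. Pinsker's inequality and the independence of the $b_c$ give
$$\frac12\sum_c\mathbb E_\ell\,\bar b_c^{\,2}\le\sum_cI(b_c;W)\le I(b;W)\le\ln(M|S|).$$
Hence $\ln(M|S|)\ge m/(8\Lambda^2)$. Finally, $\Lambda^2=O(\log\log H)$ and $\ln|S|=O(\log H)$. $\square$

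In terms of the accuracy, these controllers need more than $\exp(\exp(\epsilon^{-a}))$ states, where $a<1$ can be taken as close to $1$ as we like. For single-decision problems this rate is the true one.

**Theorem 2.** *Let $\mu$ be risk-averse with density at most $L$, and let $0<\epsilon\le1/2$. Every single-decision MDP with non-stationary uncertainty, of any size, has an $\epsilon$-optimal controller with at most $|S|^{(L/\epsilon)^{O(L/\epsilon)}}$ memory states.*

*Proof.* We run $O(L/\epsilon)$ steps of the extragradient method [11] in a space of functions, keeping every iterate computable with bounded memory. We may assume $|S|\ge2$.

*A saddle-point problem.* Let $y=(s_1,\dots,s_{H-1})$. A policy is a function $p(y)\in[0,1]$, the probability of taking action $1$ at the last step. Let $v(\mathcal M)$ be the value of always taking action $0$. Let $d(s_{H-1},P_H)\in[-1,1]$ be the expected reward of action $1$ minus that of action $0$. Then $V^p=v+\mathcal Ap$, where
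$$\mathcal Ap=\mathbb E[p(y)\,d\mid\mathcal M],\qquad \mathcal A^*\phi=\mathbb E[\phi(\mathcal M)\,d\mid y].$$
These operators are adjoint, and have norm at most $1$ on both $L^2$ and $L^\infty$.

Fix an $\epsilon/3$-optimal $p^*$, with value $V^*$, and define
$$U(x)=\frac1L\int_0^x g\big(\mathbb P(V^*\le t)\big)\,dt.$$
This function is concave, non-decreasing and 1-Lipschitz on $[0,1]$. It has supergradient $g(\eta)/L$ at $q_{V^*}(\eta)$. Integrating the supergradient inequality over $\eta$ shows that every $[0,1]$-valued $V$ satisfies
$$\rho(V)-\rho(V^*)\ge L\big(\mathbb EU(V)-\mathbb EU(V^*)\big).\tag{5}$$

Let $\psi(a)=\max_{x\in[0,1]}(U(x)-ax)$, which is convex. Then $U(x)=\min_{a\in[0,1]}(ax+\psi(a))$. Hence $\mathbb EU(V^p)=\min_\phi\mathcal L(p,\phi)$, where $\phi$ ranges over $[0,1]$-valued functions of $\mathcal M$ and
$$\mathcal L(p,\phi)=\mathbb E\big[\phi\,(v+\mathcal Ap)+\psi(\phi)\big].$$

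*One exact step.* For a pair $x=(p,\phi)$ of $[0,1]$-valued functions, let $F(x)=(-\mathcal A^*\phi,\ v+\mathcal Ap)$ and $\Psi(x)=\mathbb E\psi(\phi)$. Using $L^2$ norms, and minimizing over such pairs, define
$$\mathrm{Prox}(x,f)=\arg\min_{x'}\Big\{\langle f,x'\rangle+\Psi(x')+\tfrac12\|x'-x\|^2\Big\}.$$
Given $x_t$, put $w=\mathrm{Prox}(x_t,F(x_t))$ and $x^+=\mathrm{Prox}(x_t,F(w))$. For every pair $x=(p,\phi)$, the two optimality conditions give
$$\langle F(w),x^+-x\rangle+\Psi(x^+)-\Psi(x)\le\tfrac12\big(\|x_t-x\|^2-\|x^+-x\|^2-\|x^+-x_t\|^2\big),$$
$$\langle F(x_t),w-x^+\rangle+\Psi(w)-\Psi(x^+)\le\tfrac12\big(\|x^+-x_t\|^2-\|w-x^+\|^2-\|w-x_t\|^2\big).$$
Since $F$ is 1-Lipschitz, we also have $\langle F(w)-F(x_t),w-x^+\rangle\le\frac12(\|w-x_t\|^2+\|w-x^+\|^2)$. Adding the three inequalities and writing $w=(p_w,\phi_w)$ yields
$$\mathcal L(p,\phi_w)-\mathcal L(p_w,\phi)\le\tfrac12\big(\|x_t-x\|^2-\|x^+-x\|^2\big).\tag{6}$$

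*Bounded memory.* Consider randomized machines that read the coordinates of $\mathcal M$, or of $y$, once and in order. A $[-1,1]$-valued function has **width** $W$ if some such machine with $W$ memory states outputs a sign whose mean is that function. Simulating a trajectory shows that $v$ has width $|S|$. Three operations preserve bounded width.

1. If $p$ has width $W$, then $\mathcal Ap$ has width $W|S|$. While reading $\mathcal M$, simulate $y$ and feed it to the machine for $p$. Multiply its output by $d$, and round randomly to a sign.
2. If $\phi$ has width $W$, then $\mathcal A^*\phi$ has width $W|S|$. Given $y$, the kernels remain independent. The law of $P_t$ depends only on $(s_{t-1},s_t)$ for $t<H$, and $P_H$ keeps its prior. So we can sample the kernels while reading $y$, feed them to the machine for $\phi$, and finish as before.
3. Take up to three functions of width $W$, and a $[0,1]$-valued map that is 1-Lipschitz in each argument. Run $K$ copies of each machine and apply the map to the sample means. The expectation of the result is $[0,1]$-valued, has width $W^{3K}$, and is uniformly within $\gamma=3/\sqrt K$ of the exact composition.

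Each component of $\mathrm{Prox}(x,f)$ is a pointwise 1-Lipschitz function of the corresponding component of $x-f$. So from $x_t$ these operations produce a pair $\tilde w_t=(\tilde p_t,\tilde\phi_t)$ uniformly within $\gamma$ of $w$. Applied to $\mathrm{Prox}(x_t,F(\tilde w_t))$, they produce a pair $x_{t+1}$ uniformly within $2\gamma$ of $x^+$. Starting from $x_0=(0,0)$, all functions in the first $T$ iterations have width at most $|S|^{(6K)^{2T}}$.

*Summing the errors.* Replacing $p_w$ by $\tilde p_t$ in (6) costs at most $\gamma$, and replacing $x^+$ by $x_{t+1}$ costs at most $4\gamma$. Take $p=p^*$ and note that $\mathcal L(p^*,\phi_w)\ge\mathbb EU(V^*)$. Average over $t$, and then choose $\phi$ to minimize $\mathcal L(\bar p,\phi)$, where $\bar p=\frac1T\sum_t\tilde p_t$. This gives
$$\mathbb EU(V^*)-\mathbb EU(V^{\bar p})\le1/T+5\gamma.$$
With $T=\lceil3L/\epsilon\rceil$ and $K=\lceil(45L/\epsilon)^2\rceil$, inequality (5) shows that $\bar p$ is $\epsilon$-optimal.

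To implement it, choose $t$ uniformly and run the machine for $\tilde p_t$. Use the number in $[0,1]$ produced by its last application of operation 3 as the probability of action $1$. This takes at most $T|S|^{(6K)^{2T}}$ memory states. $\square$

Together the two theorems give a sharp threshold for single-decision problems with polynomially many states. At accuracy $(\log H)^{-1+\delta}$, a controller needs only $H^{o(1)}$ bits. At accuracy $(\log H)^{-1-\delta}$, it may need $H^{1-o(1)}$ bits.

## 6 Running Time

A policy with large memory might still be easy to compute from the full history. To rule this out, we feed hard constraint systems into the chain. We use two published theorems, and in each we read a setting of the verifier's random bits as one constraint.

- **Condon, Feigenbaum, Lund and Shor [4].** Every language in PSPACE reduces in polynomial time to constraint systems with constant arity and with free and random variables. Members give value $1$, and non-members give value at most $1/2$.
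- **Dinur [6].** The same holds for 3SAT with only free variables, and a formula of size $N_0$ gives a system of size $N_0(\log N_0)^{O(1)}$.

By the sparsification lemma [8], ETH implies that 3SAT formulas with $N_0$ clauses cannot be decided in time $2^{o(N_0)}$.

We say that an algorithm **solves** an instance to accuracy $\epsilon$ if it approximates the optimal value within $\epsilon$. The next theorem also holds if the algorithm instead reports only the first action distribution of an $\epsilon$-optimal policy.

**Theorem 3.** *Fix a risk-averse $\mu$, a rational $\lambda\in(0,1)$, and $\delta>0$. Consider MDPs with two actions, $O(H\log H)$ states, non-stationary uncertainty of size $\lambda$, and descriptions of length polynomial in $H$. Let $\epsilon=(\log H)^{-1-\delta}$.*

*(i) Solving them to accuracy $\epsilon$ is PSPACE-hard.*

*(ii) Under ETH, they cannot be solved to accuracy $\epsilon$ in time $2^{O(H^a)}$ for any $a<1$.*

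*(iii) If they all have $\epsilon$-optimal policies computed by randomized circuits of polynomial size, then $\mathrm{PSPACE}=\mathrm{MA}$.*

*Proof.* Start from a system given by either theorem. If some constraint has no satisfying assignment, reject at once. Pad the scopes to a common size. Duplicate all constraints equally until their number $m_0$ is a power of $4$ and is at least the number of variables.

We first lower the value of negative instances by the standard expander-walk argument [7]. There is an explicit graph on $m_0$ vertices whose degree $D$ is a constant power of $4$, and whose nontrivial normalized eigenvalues have absolute value at most $1/2$. The sixth power of the Margulis–Gabber–Galil graph is one [7].

Play $t$ copies of the system one after another. For each walk $(c_1,\dots,c_t)$ in the graph, create a constraint requiring $c_i$ to hold in copy $i$ for every $i$. This preserves value $1$.

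Let $\beta_i$ be the fraction of constraints satisfied in copy $i$, let $\Pi_i$ be the coordinate projection onto them, and let $\Gamma$ be the walk matrix. Splitting a vector into its constant and orthogonal parts gives $\|\Pi_i\Gamma\|\le\sqrt{\beta_i+1/4}$. So at most a fraction $\prod_i\sqrt{\beta_i+1/4}$ of the new constraints hold. In a negative instance, $\beta_i$ has mean at most $1/2$ given the earlier copies. By Jensen's inequality the new value is at most $(3/4)^{t/2}$.

Choose $t=O(\log\log\log m_0)$ so that this value is at most $\nu=(\log\log m_0)^{-2}$. The new system has $r=O(t)$ and $m=m_0D^{t-1}$. The MDP of Section 4.2 is built in polynomial time and has
$$H=m_0(\log\log m_0)^{O(1)},\qquad |S|=O(H\log H),\qquad \Lambda^2=O(\log\log m_0).$$
By (1), $\epsilon_0\ge(\log H)^{-1}(\log\log H)^{-O(1)}$. For large inputs we therefore have $\epsilon\le\epsilon_0/4$ and $2\nu\le1/(4\Lambda^2)$.

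By Lemma 2, a positive instance has optimal value at least $1/2-\epsilon_0$. By Lemma 3, a negative one has optimal value at most $1/2-4\epsilon_0$. This proves (i). With Dinur's systems $H=N_0(\log N_0)^{O(1)}$, which proves (ii).

For the version that reports a first action, add an initial choice between entering this MDP and taking a sure reward of $1/2-5\epsilon_0/2$. Note that $\rho((1-p)V+pc)=(1-p)\rho(V)+pc$ for a constant $c$. Making the wrong choice with probability $p$ thus loses at least $3p\epsilon_0/2$. An $\epsilon$-optimal policy has $p\le1/6$, so its first action reveals the answer.

For (iii), the prover sends a circuit. The verifier simulates it in role $\ell$ to estimate the expected fraction of satisfied constraints. In a positive instance, Lemmas 2 and 3 show that an $\epsilon$-optimal policy makes this fraction exceed $1/(4\Lambda^2)\ge2\nu$. In a negative instance it is at most $\nu$ for every circuit. Polynomially many simulations distinguish the two cases. $\square$

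On these instances the algorithm of [3] takes time $2^{O(H\log H)}$. By (ii), under ETH its exponent cannot be improved by any power of $H$. The theorem also limits every possible approximation scheme.

**Corollary 1.** *Fix a risk-averse $\mu$ and $0<a<1$. Under ETH, no algorithm solves all MDPs with non-stationary uncertainty to every accuracy $\epsilon$ in time $(\text{input length})^{O(\exp(\epsilon^{-a}))}$.*

*Proof.* Choose $\delta$ with $(1+\delta)a<1$. On the instances of Theorem 3, such an algorithm would take time $2^{H^{o(1)}}$. $\square$

**Identically Distributed Kernels.** The lower bounds also hold when the $P_t$ are i.i.d. Add the step number to the state, which multiplies $|S|$ by $H+1$. At each step draw one uniform element of a set of size $2\ell m$, and let every layer decode its own parameter from it. Only layer $t$ is occupied at step $t$, so the distribution of $V^\pi$ is unchanged.

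**Per-Step Rewards.** The bounds do not depend on having one large reward. The final reward can be paid in equal parts over $H$ further steps. The accuracy is then measured against the full range of cumulative rewards.

## 7 Conclusion

Under non-stationary, coupled uncertainty, the expected value is optimized by ordinary dynamic programming. Every other percentile measure with a bounded non-increasing density is PSPACE-hard at accuracy slightly finer than $1/\log H$, and can require nearly linearly many bits of memory. The exponential cost of robust policy optimization is therefore present even when the past predicts nothing.

Our results have three limits. The lower bounds use coupling between states within a step, and for fully independent rows we show only that Markov policies are suboptimal. They need an accuracy that tends to zero, however slowly, and we claim no hardness at constant accuracy. Finally, the matching upper bound concerns memory in single-decision problems. We do not know whether longer sequences of decisions can raise the power of $1/\epsilon$ in the double exponent.

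## References

[1] Nicole Bäuerle and Jonathan Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74:361–379, 2011.

[2] Axel Benyamine, Julien Grand-Clément, Marek Petrik, Michael I. Jordan, and Alain Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. *Proceedings of the 43rd International Conference on Machine Learning (ICML)*, 2026. arXiv:2602.03381.

[3] Katherine Chen and Michael Bowling. Tractable objectives for robust policy optimization. *Advances in Neural Information Processing Systems (NIPS)*, 2012.

[4] Anne Condon, Joan Feigenbaum, Carsten Lund, and Peter Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2):369–400, 1997.

[5] Erick Delage and Shie Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. *Operations Research*, 58(1):203–213, 2010.

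[6] Irit Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[7] Shlomo Hoory, Nathan Linial, and Avi Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

[8] Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[9] T. S. Jayram, Ravi Kumar, and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 4:129–135, 2008.

[10] Alexei Kitaev, Alexander Shen, and Mikhail Vyalyi. *Classical and Quantum Computation*. American Mathematical Society, 2002.

[11] Arkadi Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15(1):229–251, 2004.

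[12] Arnab Nilim and Laurent El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

[13] Ariel Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review*, 79(3):385–391, 1989.

[14] Lauren N. Steimle, David L. Kaufman, and Brian T. Denton. Multi-model Markov decision processes. *IISE Transactions*, 53(10):1124–1139, 2021.

[15] Marck van der Vegt, Nils Jansen, and Sebastian Junges. Robust almost-sure reachability in multi-environment MDPs. *Tools and Algorithms for the Construction and Analysis of Systems (TACAS)*, 2023.

[16] Wolfram Wiesemann, Daniel Kuhn, and Berç Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1):153–183, 2013.
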